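\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\PP}{\mathbb P}

\begin{document}
\title{Optimal rates for regression with any number of mutually asynchronous longitudinal streams}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study longitudinal data whose variables fall into $K$ streams, each recorded at its own few visit times. Product-kernel weighting needs a visit of every stream near the same time, so its rate exponent tends to zero as $K$ grows. We show that this loss can be avoided. Suppose that $K$ is fixed, that the visit times are independent and non-informative with positive Lipschitz densities, and that the streams are bounded, recorded without error and H\"older continuous in $L^{2K}$. Consider a constant or smoothly varying parameter defined by a smooth, strongly monotone estimating equation. A sparse-grid estimator has a rate exponent that is given by an explicit linear program and is at least $H/(2H+1)$ for every $K$, where $H$ is the smallest H\"older index. Under a non-degeneracy condition, this rate is minimax up to logarithms. It is minimax up to constants if the program has a unique solution and no repeatedly visited stream has index $1/2$. Higher moments are essential: for a constant parameter, single visits and a common index, mean-square regularity alone gives the minimax rate $n^{-2H/(4H+K-1)}$ when all streams interact. Finally, in a generalized varying-coefficient model that restricts only the concurrent mean, the minimax rate with $K$ streams equals that of the hardest two-stream subproblem, with a logarithmic gap in one boundary case.
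\end{abstract}

\section{Introduction}

In an electronic health record, each laboratory panel, imaging modality and questionnaire follows its own calendar. We call a group of variables that are recorded together a \emph{stream}. \citet{liu2023} analyzed two streams of the Alzheimer's Disease Neuroimaging Initiative, one containing a cognitive score and one containing an imaging measure. The same study collects several further modalities on separate schedules \citep{qian2026}. A model that relates all of them at a common time concerns a vector that is never observed. We ask how the statistical cost of this grows with the number of streams.

Earlier work deals mainly with two streams. \citet{xiong2010} aligned the measurements by binning. \citet{cao2015} introduced kernel-weighted estimating equations for generalized linear models, with rates $n^{-2/5}$ for constant and $n^{-1/3}$ for time-varying coefficients. Kernel weighting was developed further by \citet{cao2016}, \citet{chen2017} and \citet{zhong2024}. For linear models, \citet{chang2023} obtained faster rates by imputing the covariate from a functional principal component model. \citet{sun2023} and \citet{liu2023} let some covariates share the visits of the response, so that covariates are asynchronous with one another. \citet{liu2023} obtained the rate $n^{-1/3}$ for all varying coefficients, improved it to $n^{-2/5}$ for the synchronous ones under an orthogonality condition, and asked whether $n^{-2/5}$ is possible for the others.

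Once covariates may be asynchronous with one another, there can be many streams. A linear model without interactions needs only pairwise moments. A logistic model, a model with interactions or a nonlinear risk score depends on the joint law of more streams, often all $K$. The direct extension of kernel weighting uses a product of $K$ kernels. Balancing a bias of order $h^2$ against a variance of order $(nh^K)^{-1}$ gives the rate $n^{-2/(K+4)}$, which is already $n^{-1/7}$ for ten streams.

In this paper we determine the optimal rate exponent for every fixed $K$. We assume independent non-informative visits, and bounded, exactly recorded streams that are H\"older continuous in $L^{2K}$. There are three main findings.
\begin{enumerate}
\item For smooth, strongly monotone estimating equations, an exponent of at least $H/(2H+1)$ is attainable whatever $K$ is, where $H$ is the smallest H\"older index. The exponent is given by a linear program in the regularities, the visit counts and the interactions present in the equation. It is optimal for non-degenerate equations (Theorems~\ref{thm1} and \ref{thm2}).
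\item The gain comes from the higher moments of the increments. For a constant parameter, single visits and a common index, we find the exact rate as a function of the number of moments controlled. With only two, the curse of dimensionality is real (Theorem~\ref{thm3}).
\item In the model of \citet{liu2023}, extended to a smooth increasing link and $K$ streams, the minimax rate is that of the response stream paired with the single hardest covariate stream. Further streams change only the constant, apart from logarithms in one boundary case (Theorem~\ref{thm4}).
\end{enumerate}

Our estimator rests on the sparse grids of \citet{smolyak1963} and on the sampling of mixed differences in multi-index Monte Carlo \citep{haji2016}. It is well known that mixed smoothness mitigates the curse of dimensionality in function estimation; see, for example, \citet{lin2000}. Multi-index expansions over visit times, with bias bounds built from higher moments, have also been used recently for nonlinear latent covariances \citep{latent2026}. Here the mixed smoothness follows from the regularity of the separate paths. Our contribution is the resulting theory for asynchronous streams, including the effects of time averaging and of repeated visits, and lower bounds that hold for any fixed numbers of visits.

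Section~\ref{sec2} presents the estimator, its rate and the lower bounds. Section~\ref{sec3} treats generalized varying-coefficient models, and Section~\ref{sec4} discusses limitations. The Appendix contains all proofs.

\section{Estimation and optimal rates}\label{sec2}

We have $n$ independent and identically distributed subjects, and we suppress the subject index. Each carries a jointly measurable process $V(t)=\{V_1(t),\ldots,V_K(t)\}$, $t\in[0,1]$, with vector-valued components. We observe
\[
\{S_{kj},\,V_k(S_{kj})\},\qquad j=1,\ldots,m_k,\quad k=1,\ldots,K,
\]
where $K$ and the counts $m_k\ge1$ are fixed. Let $\psi(\theta,v)\in\mathbb R^p$ be a known, infinitely differentiable function of $\theta\in\mathbb R^p$ and $v=(v_1,\ldots,v_K)$. The target $\theta(t)$ solves
\begin{equation}\label{target}
M\{t,\theta(t)\}=0,\qquad M(t,\theta)=E\,\psi\{\theta,V(t)\}.
\end{equation}
Thus $\theta(t)$ is what the estimating function $\psi$ would estimate from synchronous data. Examples are the coefficients of a working-independence regression, and the mean of a score $s(v)$, for which $\psi=\theta-s(v)$. We estimate $\theta(t_0)$ at a fixed $t_0\in[0,1]$.

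Write $|\cdot|$ for the Euclidean norm and $\|U\|_q=(E|U|^q)^{1/q}$. We use the following conditions, with fixed constants $L\ge1$ and $R>0$.
\begin{enumerate}
\item[(A1)] The visit times are mutually independent and independent of the processes. Those of stream $k$ have an unknown $L$-Lipschitz density $\lambda_k\ge1/L$ on $[0,1]$.
\item[(A2)] $V(t)$ lies in the cube $\mathcal V$ of vectors with coordinates in $[-1,1]$, and $\|V_k(t)-V_k(s)\|_{2K}\le L|t-s|^{H_k}$, where $0<H_k\le1$.
\item[(A3)] $|\theta(t)|\le R$, and $(\theta-\theta')^T\{M(t,\theta)-M(t,\theta')\}\ge|\theta-\theta'|^2/L$ for all $t$ and all $|\theta|,|\theta'|\le R+1$.
\item[(A4)] For an integer $a\ge1$, the first $a$ derivatives of $\theta(\cdot)$ exist and are bounded by $L$. Alternatively, $\theta(\cdot)$ is constant, which we denote by $a=\infty$ and $1/a=0$.
\end{enumerate}
Condition (A2) restricts each stream separately and allows any dependence between streams. A bounded Lipschitz transform of an Ornstein--Uhlenbeck process has $H_k=1/2$, and uniformly Lipschitz paths have $H_k=1$. Condition (A3) is strong monotonicity, which identifies $\theta(t)$. Twice differentiable coefficients correspond to $a=2$.

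We call $\epsilon_n$ \emph{attainable} if some estimator of $\theta(t_0)$ has error $O_p(\epsilon_n)$ uniformly over the laws that satisfy the conditions. We call it a \emph{lower bound} if, for some $c>0$ and all large $n$, every estimator errs by at least $c\epsilon_n$ with probability at least $1/4$ under one of these laws. If both hold, $\epsilon_n$ is the \emph{minimax rate}.

\subsection{A sparse-grid approach}

Lemma~\ref{lem1} in the Appendix selects a fixed fraction of the subjects whose visit times are asymptotically uniform, without knowledge of the $\lambda_k$. We apply it first, and describe the estimator for $n$ subjects with uniform visits.

Let $\Pi_j(t,s)=2^j$ if $s$ and $t$ lie in the same dyadic interval of length $2^{-j}$, and let it be zero otherwise. Put $D_0=\Pi_0=1$ and $D_j=\Pi_j-\Pi_{j-1}$. Let $\pi_{kj}(t,\cdot)$ be the probability density on $[0,1]$ proportional to $(2^{-j}+|s-t|)^{-2H_k}$. For stream $k$ and level $j$, define the observable signed measure
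\begin{equation}\label{Dhat}
\hat D_{kj}(t,\cdot)=
\begin{cases}
D_j(t,S_{k1})\,\delta_{V_k(S_{k1})}, & j=0\ \text{or}\ m_k=1,\\[2pt]
D_j(t,S_{k1})\,\pi_{kj}(t,S_{k2})\,\{\delta_{V_k(S_{k1})}-\delta_{V_k(S_{k2})}\}, & \text{otherwise},
\end{cases}
\end{equation}
where $\delta_v$ is the point mass at $v$. The second visit, when there is one, acts as a control variate.

Let $I\subset[0,1]$ be an interval of length $b$ that contains $t_0$. For a function $\Psi(t,v)$ and a multi-index $\ell\in\{0,1,\ldots\}^K$, let
\[
\hat\Delta_\ell(\Psi)=\mathcal P_n\Big[\frac1b\int_I\int\Psi(t,v)\prod_{k=1}^K\hat D_{k\ell_k}(t,dv_k)\,dt\Big],
\]
where $\mathcal P_n$ averages over subjects. The expectations of these terms sum to
\[
G(\Psi)=\frac1b\int_I E\,\Psi\{t,V(t)\}\,dt .
\]
Summing over a full box of multi-indices gives a product kernel. We instead keep a term only if its possible size exceeds its noise level. With $h_k=2^{-\ell_k}$ and $h_{\min}=\min_kh_k$, these two quantities are
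\begin{equation}\label{Bsigma}
B_\ell=\prod_{k}h_k^{H_k},\qquad
\sigma_\ell=\Big\{\frac{\min(1,h_{\min}/b)}{n\prod_k\omega_k(h_k)}\Big\}^{1/2},
\end{equation}
where
\[
\omega_k(h)=h\quad(m_k=1),\qquad \omega_k(h)=h\int_0^1(h+u)^{-2H_k}du\quad(m_k\ge2).
\]

For $A\subset\{1,\ldots,K\}$, let $\partial_A$ denote any derivative taken once in one coordinate of each $v_k$, $k\in A$. Let $\cA$ be the family of sets $A$ for which some $\partial_A\psi$ is not identically zero on $\mathbb R^p\times\mathcal V$. It lists the sets of streams that interact in $\psi$, and it is closed under taking subsets. Define
\[
\hat G(\Psi)=\sum_{\ell:\ \supp\ell\in\cA,\ \sigma_\ell\le B_\ell}\hat\Delta_\ell(\Psi).
\]
The sum is finite because $h^{2H_k}\omega_k(h)=o(h)$ as $h\to0$.

Finally, we fit a local polynomial. Let $u(t)=(1,z,\ldots,z^{a-1})^T$ with $z=(t-\inf I)/b$. If $a=\infty$, take $u\equiv1$ and $I=[0,1]$. For a coefficient matrix $\Theta$, put $\Psi_\Theta(t,v)=\psi\{\Theta u(t),v\}u(t)^T$. With $\mathcal T=\{\Theta:\sup_I|\Theta u|\le R+1\}$, the estimator is
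\begin{equation}\label{est}
\hat\theta(t_0)=\hat\Theta u(t_0),\qquad \hat\Theta\in\mathop{\rm arg\,min}_{\Theta\in\mathcal T}|\hat G(\Psi_\Theta)|.
\end{equation}

\subsection{Rate of convergence and optimality}

Define
\[
\nu_k=1\quad(m_k=1),\qquad \nu_k=\min(1,\,2-2H_k)\quad(m_k\ge2).
\]
Call stream $k$ \emph{critical} if $m_k\ge2$ and $H_k=1/2$. Then $\omega_k(h)\asymp h\log(e/h)$ for a critical stream, and $\omega_k(h)\asymp h^{\nu_k}$ for any other. Let
\begin{equation}\label{LP}
\begin{gathered}
f(x)=\sum_k\nu_kx_k-\Big(\max_kx_k-\frac1a\Big)_+,\\
\kappa=\max\Big\{f(x):\ x\ge0,\ \sum_kH_kx_k\le1,\ \supp x\in\cA\Big\},\qquad r_n=n^{-1/(2+\kappa)}.
\end{gathered}
\end{equation}
For each $A\in\cA$, the maximization over $x$ supported in $A$ is a linear program. To interpret it, take a target accuracy $r$ and write $h_k=r^{x_k}$. The constraint says that $B_\ell\ge r$, so that the term cannot be ignored. Up to logarithms, its variance is $r^{-f(x)}/n$. The maximizers in \eqref{LP} form a finite union of polytopes. We denote its dimension by $d^*$, so that $d^*=0$ when the maximizer is unique.

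\begin{theorem}\label{thm1}
Under (A1)--(A4), the estimator \eqref{est} with $b=r_n^{1/a}$ attains the rate $r_n(\log n)^{d^*}$.
\end{theorem}

For the converse, the interaction that determines $\kappa$ must be present at some possible parameter value.
\begin{enumerate}
\item[(A5)] There are a distribution $Q$ on $\mathcal V$ and a point $\theta^0$ with $|\theta^0|<R$ such that $\int\psi(\theta,v)Q(dv)$ vanishes at $\theta^0$ and is strongly monotone on $\{|\theta|\le R+1\}$. For some nonempty set $A$ that contains the support of a maximizer in \eqref{LP}, some $\partial_A\psi(\theta^0,\cdot)$ is not identically zero on $\mathcal V$.
\end{enumerate}
This is a condition on $\psi$, not on the data. For $\psi=\theta-s(v)$ it holds whenever $s$ is non-constant on $\mathcal V$ and $\sup_{\mathcal V}|s|<R$. For the logistic score with an intercept and a covariate in every stream, it holds with $A=\{1,\ldots,K\}$ at a $\theta^0$ with nonzero slopes.

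\begin{theorem}\label{thm2}
Assume (A5), and let $L$ be sufficiently large. Let $K_c$ be the number of critical streams. Then $r_n(\log n)^{-K_c/2}$ is a lower bound under (A1)--(A4). This remains true if the visits are known to be uniform and every path of $V_k$ is $H_k$-H\"older with constant $L$. In particular, $r_n$ is the minimax rate when $d^*=K_c=0$.
\end{theorem}

The exponent can be made explicit.

\begin{corollary}\label{cor1}
We always have $\kappa\le\max_k\nu_k/H_k$. Hence $r_n\le n^{-H/(2H+1)}$ with $H=\min_kH_k$, for every $K$. Suppose further that $K\ge2$ and $\{1,\ldots,K\}\in\cA$.
\begin{enumerate}
\item[(i)] In general,
\[
\kappa=\min\Big\{\mu+\frac1a\sum_k(\nu_k-\mu H_k)_+:\ \mu\ge0,\ \sum_k(\nu_k-\mu H_k)_+\le1\Big\}.
\]
\item[(ii)] Let $a=\infty$. If $\sum_k\nu_k<1$, then $\kappa=d^*=0$. If $\sum_k\nu_k>1$, then $\kappa>0$.
\item[(iii)] If $H_k=H$ and $\nu_k=\nu$ for all $k$, then
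\[
\kappa=\frac{\min(K\nu,1)}a+\frac{(K\nu-1)_+}{KH}\quad(KH\le a),\qquad \kappa=\frac\nu H\quad(KH\ge a).
\]
Moreover, $d^*=0$ if $KH\le a$, $\nu>0$ and $K\nu\ne1$.
\end{enumerate}
\end{corollary}

Table~\ref{tab1} gives examples; in discussing them we assume (A5). With two Lipschitz streams and single visits, the minimax rates are $n^{-2/5}$ for $a=\infty$ and $n^{-1/3}$ for $a=2$, the rates of \citet{cao2015}. Up to logarithms, the second remains the minimax rate for every $K$. For a constant parameter and single visits, the minimax rate is exactly $n^{-KH/(2KH+K-1)}$.

A second visit improves the exponent only for streams with $H_k>1/2$, and further visits never improve it. With repeated visits, a constant parameter is root-$n$ estimable if $H>1-1/(2K)$, and is not if $H<1-1/(2K)$.

\begin{table}[ht]
\centering
\caption{Optimal rate exponents when all $K$ streams interact and have the same index $H$. The last row is from Theorem~\ref{thm3}.}\label{tab1}
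\begin{tabular}{cccccccc}
\toprule
$a$ & $H$ & Visits & Moments & $K=2$ & $K=3$ & $K=10$ & Limit\\
\midrule
$2$ & $1$ & $1$ & $2K$ & $1/3$ & $1/3$ & $1/3$ & $1/3$\\
$2$ & $1/2$ & any & $2K$ & $2/7$ & $6/23$ & $1/4$ & $1/4$\\
$\infty$ & $1$ & $\ge2$ & $2K$ & $1/2$ & $1/2$ & $1/2$ & $1/2$\\
$\infty$ & $1/2$ & any & $2K$ & $1/3$ & $3/10$ & $5/19$ & $1/4$\\
$\infty$ & $1$ & $1$ & $2K$ & $2/5$ & $3/8$ & $10/29$ & $1/3$\\
$\infty$ & $1$ & $1$ & $2$ & $2/5$ & $1/3$ & $2/13$ & $0$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{The role of higher moments}

Smoothness conditions for asynchronous data are often placed on covariance functions, which control increments only in $L^2$. The next theorem shows that such control is not enough.

\begin{theorem}\label{thm3}
Let $K\ge2$ and $a=\infty$, and let $m_k=1$ and $H_k=H$ for all $k$. Assume (A5) with $A=\{1,\ldots,K\}$, and let $L$ be sufficiently large. Replace the $L^{2K}$ norm in (A2) by the $L^q$ norm, where $q\ge1$. Then the minimax rate under (A1)--(A4) is
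\[
n^{-q'H/(2q'H+K-1)},\qquad q'=\min(q,K).
\]
\end{theorem}

When $q<K$, a small fraction of subjects may have large, rapid fluctuations in all streams at once. Such fluctuations can be detected only through $K$ nearly coincident visits.

\section{Application to generalized varying-coefficient models}\label{sec3}

We now impose a regression model and drop all regularity in time of the response, which may be binary or a count. Let $K\ge2$. Stream 1 consists of synchronous covariates $X=V_1$, and a jointly measurable response $Y$ is recorded at the same visits. The other streams are asynchronous covariates $Z_k=V_k$. Put $W=(1,V_1^T,\ldots,V_K^T)^T$ and assume
\begin{equation}\label{glm}
E\{Y(t)\mid V(t)\}=g\Big\{\beta_0(t)+X(t)^T\beta(t)+\sum_{k=2}^KZ_k(t)^T\gamma_k(t)\Big\}=g\{W(t)^T\theta(t)\},
\end{equation}
where $g$ is known, infinitely differentiable on $\mathbb R$, and has $g'>0$. For $K=2$ and the identity link, this is the mean model of \citet{liu2023} with an intercept. We replace (A3) by the following condition.
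\begin{enumerate}
\item[(A6)] Model \eqref{glm} holds, $|\theta(t)|\le R$, $\|Y(t)\|_4\le L$, and the smallest eigenvalue of $E\{W(t)W(t)^T\}$ is at least $1/L$, for all $t$.
\end{enumerate}
For $k\ge2$, let $n_k=n\log n$ if stream $k$ is critical and $n_k=n$ otherwise. Define
\[
r_{nk}=n_k^{-1/(2+1/a+\nu_k/H_k)},\qquad r_n^*=\max_{2\le k\le K}r_{nk}.
\]

\begin{theorem}\label{thm4}
Assume (A1), (A2), (A4) and (A6), with $L$ sufficiently large. If $\nu_k>0$ for some $k\ge2$, the minimax rate for $\theta(t_0)$ is $r_n^*$. If $\nu_k=0$ for all $k\ge2$, then $r_n^*=n^{-1/(2+1/a)}$ is a lower bound and $r_n^*(\log n)^K$ is attainable. If $0<g(0)<1$, the lower bounds also hold with $Y$ restricted to be binary.
\end{theorem}

The sequence $r_{nk}$ is what the theorem gives when stream $k$ is the only asynchronous stream. The other streams therefore do not slow down estimation, whatever the link. For example, take logistic regression with $a=2$ and repeatedly visited covariates of index $1/2$. The minimax rate is $(n\log n)^{-2/9}$ for every $K\ge2$. The rate does not involve $H_1$, so $X$ may be a treatment indicator that switches with bounded intensity.

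The boundary case $\nu_k=0$ means $H_k=1$ and $m_k\ge2$. With $a=2$, all coefficients can then be estimated at the rate $n^{-2/5}$ up to logarithms, with no orthogonality condition. In every other case covered by the theorem, the exponent $2/5$ is impossible. This answers the question of \citet{liu2023}, at the level of exponents, for the classes considered here.

Model \eqref{glm} restricts only the concurrent mean, and our lower bound uses this freedom. We do not claim that it holds if the mean of $Y(t)$ given the entire covariate paths is assumed to depend on $V(t)$ alone.

\section{Concluding remarks}\label{sec4}

When the increments have enough moments, the optimal exponent for sparse asynchronous data does not tend to zero with the number of streams. Each stream resolved at a fine scale makes a term of the expansion noisier, but it also makes that term smaller. A product kernel pays the first cost and ignores the second gain.

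Several limitations remain. The number $K$ is fixed, and our constants grow at least exponentially with it. The subsampling in Lemma~\ref{lem1} preserves rates but wastes data, and we have not studied finite-sample performance. The tuning uses the constants of the class, including $a$ and the $H_k$. Theorems~\ref{thm1} and \ref{thm2} leave a logarithmic gap when $d^*>0$ or a stream is critical. We have not treated confidence bands, informative visits or measurement error in the covariates.

\appendix
\section{Proofs of main results}

The positive constants $c$ and $C$ may depend on $K$, $m_k$, $H_k$, $a$, $L$, $R$ and $\psi$, but not on $n$, $\ell$, $b$ or the law in the class.

\subsection{Proof of Theorem \ref{thm1}}

\begin{lemma}\label{lem1}
Under (A1), there is a randomized rule, based only on the visit times and $L$, that selects a non-random number $n'\asymp n$ of subjects with the following property. Keep the first $\min(m_k,2)$ visits of each stream. The law of the selected data is within total variation distance $o(1)$ of that of $n'$ independent subjects with uniform visits, uniformly over the class.
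\end{lemma}

\begin{proof}
We treat one visit coordinate $S$, with density $\lambda$, at a time. Divide $[0,1]$ into $J=\lceil n^{2/3}\rceil$ equal cells, and draw $\lfloor n/(4L)\rfloor$ independent uniform cell labels. For each label in turn, select the first unused subject whose $S$ lies in that cell. By Chernoff's inequality, outside an event of probability at most $2Je^{-cn/J}$, every cell has at least $n/(2LJ)$ subjects and at most that many labels. The rule then succeeds. On failure it makes an arbitrary selection.

The rule uses only cell memberships. Given these and the labels, the selected subjects are independent, each $S$ has the law $\lambda$ conditioned on its cell, and all other variables keep their joint law. Up to the failure probability, we therefore have an independent sample in which $S$ has density $\lambda'=\lambda/(J\int_{\rm cell}\lambda)$. Since $|\lambda'-1|\le L^2/J$, Pinsker's inequality shows that this sample is within $Cn^{1/2}/J=o(1)$ of one with uniform $S$. Repeat the argument for each of the at most $2K$ coordinates.
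\end{proof}

For the upper bounds we may now assume uniform visits. Let $\|\Psi\|_*$ be the largest supremum over $I\times\mathcal V$ of $|\partial_A\Psi|$, over all $A$ including the empty set.

\begin{lemma}\label{lem2}
Under (A2), with $\Delta_\ell=E\hat\Delta_\ell(\Psi)$,
\[
|\Delta_\ell|\le C\|\Psi\|_*B_\ell,\qquad \sum_\ell\Delta_\ell=G(\Psi),\qquad {\rm var}\{\hat\Delta_\ell(\Psi)\}\le C\|\Psi\|_*^2\sigma_\ell^2.
\]
If every $\partial_{\supp\ell}\Psi$ vanishes on $I\times\mathcal V$, then $\Delta_\ell=0$. If all $m_k=1$, the $L^K$ norm suffices in (A2).
\end{lemma}

\begin{proof}
For $j\ge1$, the function $D_j(t,\cdot)$ is supported within distance $2^{1-j}$ of $t$, and
\[
\int D_j(t,s)\,ds=0,\qquad \int|D_j(t,s)|\,ds=1,\qquad \int D_j(t,s)^2ds\le2^j.
\]
Given $V$, the measures \eqref{Dhat} are independent across streams, and the part involving $\delta_{V_k(S_{k2})}$ has mean zero. Hence
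\[
\Delta_\ell=\frac1b\int_I\int E\,\Psi\{t,V_1(s_1),\ldots,V_K(s_K)\}\prod_kD_{\ell_k}(t,s_k)\,ds\,dt.
\]
Let $A=\supp\ell$. A term that does not depend on $s_k$ for some $k\in A$ integrates to zero. We may thus replace $\Psi$ by its mixed difference between $V_k(s_k)$ and $V_k(t)$ over all $k\in A$. This difference is an integral of derivatives $\partial_A\Psi$. It is zero if they vanish, and in general it is at most
\[
C\|\Psi\|_*\prod_{k\in A}|V_k(s_k)-V_k(t)|.
\]
H\"older's inequality with $L^K$ norms gives the bound on $\Delta_\ell$. The series therefore converges absolutely. Its sum over $\{0,\ldots,j\}^K$ telescopes to the same integral with kernel $\prod_k\Pi_j(t,s_k)$, and this tends to $G(\Psi)$ by (A2).

For the variance, let $U(t)=\int\Psi(t,v)\prod_k\hat D_{k\ell_k}(t,dv_k)$, and let $A'=\{k\in A:m_k\ge2\}$. Then $U(t)$ contains a mixed difference over $A'$. H\"older's inequality with $L^{2K}$ norms gives
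\[
E\{U(t)^2\mid\text{visits}\}\le C\|\Psi\|_*^2\prod_kD_{\ell_k}(t,S_{k1})^2\prod_{k\in A'}\pi_{k\ell_k}(t,S_{k2})^2|S_{k1}-S_{k2}|^{2H_k}.
\]
Where this is nonzero, $|S_{k1}-S_{k2}|\le2(h_k+|S_{k2}-t|)$. The factor for $k\in A'$ therefore has expectation at most
\[
\frac{C}{h_k\int_0^1(h_k+|s-t|)^{-2H_k}ds}\le\frac C{\omega_k(h_k)}.
\]
For $k\notin A'$, it is at most $1/h_k\le1/\omega_k(h_k)$. Hence $EU(t)^2\le C\|\Psi\|_*^2/\prod_k\omega_k(h_k)$.

Finally, $U(t)=0$ unless $t$ is within $2h_{\min}$ of the first visit of a stream with $h_k=h_{\min}$. By the Cauchy--Schwarz inequality,
\[
E\Big\{\frac1b\int_IU(t)\,dt\Big\}^2\le\frac{\min(b,4h_{\min})}{b^2}\int_IEU(t)^2dt .
\]
Dividing by $n$ proves the variance bound.
\end{proof}

\begin{lemma}\label{lem3}
If $r_n^{1/a}\le b\le1$, then $\sum_{\supp\ell\in\cA}\min(B_\ell,\sigma_\ell)\le Cr_n(\log n)^{d^*}$.
\end{lemma}

\begin{proof}
Let $N=\log_2(1/r_n)$. Since $\omega_k(h)\ge ch^{\nu_k}$ and $1/n=r_n^{2+\kappa}$, definition \eqref{Bsigma} gives
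\[
\min(B_\ell,\sigma_\ell)\le Cr_n2^{N\Phi(\ell/N)},\qquad
\Phi(x)=\min\Big\{1-\sum_kH_kx_k,\ \frac{f(x)-\kappa}2\Big\}.
\]
Fix $A\in\cA$ and consider $x\ge0$ supported in $A$. There $\Phi$ is a minimum of finitely many affine functions and is non-positive. The set $\mathcal X_A=\{\Phi\ge0\}$ consists of the maximizers in \eqref{LP} that are supported in $A$.

If $\mathcal X_A$ is empty, then $\Phi(x)\le-c(1+|x|)$, by compactness and the first term in $\Phi$. The corresponding sum is $O(r_n)$.

Otherwise we use the bound of \citet{hoffman1952}: the distance to the nonempty solution set of a fixed finite system of linear inequalities is at most a constant times the largest violation. It gives $\Phi(x)\le-c\dist(x,\mathcal X_A)$. The set $N\mathcal X_A$ can be covered by $CN^{d^*}$ unit balls, so $\sum_\ell2^{-c\dist(\ell,N\mathcal X_A)}\le CN^{d^*}$. Summing over $A$ completes the proof.
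\end{proof}

We now prove the theorem. Put $\mathcal E(\Theta)=\hat G(\Psi_\Theta)-G(\Psi_\Theta)$. The compact set $\mathcal T$ does not depend on $n$; enclose it in a cube $\mathcal C$. The fundamental theorem of calculus, applied in each coordinate, gives
\[
\sup_{\mathcal C}|\mathcal E|\le C\sum_{e}\int_{\mathcal C}|\partial_\Theta^e\mathcal E|\,d\Theta,
\]
where $e$ ranges over the multi-indices with entries in $\{0,1\}$. Each entry of $\partial^e_\Theta\Psi_\Theta$ has bounded norm $\|\cdot\|_*$, and its derivatives $\partial_A$ vanish for $A\notin\cA$. Apply Lemma~\ref{lem2}, using the variance bound for retained terms and the bound on $\Delta_\ell$ for omitted ones. By Lemma~\ref{lem3},
\begin{equation}\label{sup}
E\sup_{\mathcal T}|\mathcal E|\le C\sum_{\supp\ell\in\cA}\min(B_\ell,\sigma_\ell)\le Cr_n(\log n)^{d^*}.
\end{equation}

Let $\Theta^*u(t)$ be the Taylor polynomial of $\theta$ at $t_0$ of degree $a-1$, or $\theta$ itself if $a=\infty$. Then $\sup_I|\Theta^*u-\theta|\le Cr_n$. Hence $\Theta^*\in\mathcal T$ for large $n$, and $|G(\Psi_{\Theta^*})|\le Cr_n$ by \eqref{target}. By (A3), for $\Theta\in\mathcal T$,
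\[
\langle\Theta-\Theta^*,G(\Psi_\Theta)-G(\Psi_{\Theta^*})\rangle\ge\frac1{Lb}\int_I|(\Theta-\Theta^*)u(t)|^2dt\ge c|\Theta-\Theta^*|^2.
\]
Since $|\hat G(\Psi_{\hat\Theta})|\le|\hat G(\Psi_{\Theta^*})|$, it follows that
\begin{equation}\label{invert}
c|\hat\Theta-\Theta^*|\le2|G(\Psi_{\Theta^*})|+2\sup_{\mathcal T}|\mathcal E|.
\end{equation}
As $\Theta^*u(t_0)=\theta(t_0)$, the theorem follows from \eqref{sup}, Markov's inequality and Lemma~\ref{lem1}. \qed

\subsection{Proof of Theorem \ref{thm2}}

We use Le Cam's two-point bound in the following form \citep[Chapter~2]{tsybakov2009}. If two single-subject laws have $\chi^2$ divergence at most $1/(2n)$ and parameters at distance at least $2\epsilon$, then every estimator errs by at least $\epsilon$ with probability at least $1/4$ under one of them.

The two laws will give each stream small oscillations with random signs, hidden in a random background. They differ only in the mean of the product of the signs across streams.

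\medskip\noindent\emph{Construction.}
Fix a nonempty set $A$, a multi-index $\ell$ supported in $A$, a length $b\le1$, and $k_0\in A$ with $h_{k_0}=h_{\min}$. Put $b'=\max(b,h_{\min})$ and $w(t)=w_0\{(t-t_0)/b'\}$. Here $w_0$ is a fixed smooth function with values in $[0,1]$, support in $[-1,1]$ and $w_0(0)=1$. If $a=\infty$, take $b=1$ and $w\equiv1$.

Under $\PP_0$ the following variables are independent, where $k$ ranges over $A$:
\begin{itemize}
\item uniform visit times, and a shift $\tau$ uniform on $[0,1)$;
\item symmetric signs $\xi_{kj}$, $0\le j<2/h_k$;
\item phases $\zeta_k$ uniform on $[0,2\pi)$;
\item coefficients $\zeta_{kij}$ with density $f_0(z)=\cos^2(\pi z/2)$ on $[-1,1]$.
\end{itemize}
The cell of stream $k$ that contains $t$ has index $j_k(t)=\lfloor(t+\tau)/h_k\rfloor$. The grids are nested, so cell $j$ of stream $k_0$ lies in a single cell $[j]_k$ of stream $k$. For $|\rho|\le1/2$, define
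\[
\frac{d\PP_\rho}{d\PP_0}=\prod_j\Big(1+\rho\prod_{k\in A}\xi_{k,[j]_k}\Big).
\]
This is a probability density, because each factor contains its own sign $\xi_{k_0j}$.

Let $\phi_k(t)=\dist\{(t+\tau)/h_k,\mathbb Z\}$. Let $w_{k_0}=w$, and $w_k=1$ for $k\ne k_0$. Put $\eta_k=\min(H_k,3/4)$ and $s_{ki}=h_k^{H_k-\eta_k}2^{-i\eta_k}\le1$. The oscillation and the background are
\[
z_k(t)=h_k^{H_k}w_k(t)\phi_k(t)\xi_{k,j_k(t)},\qquad
F_k(t)=\zeta_k+\sum_{i=0}^{\ell_k}s_{ki}\sum_{j=0}^{2^i}\zeta_{kij}(1-|2^it-j|)_+ .
\]
Since $|z_k|\le1/2$, there is a unique real angle $\alpha_k(t)$ with
\[
\alpha_k(t)+z_k(t)\sin\alpha_k(t)=F_k(t).
\]
Let $\cF_k$ be generated by $\tau$, the visit times of stream $k$, and its angles modulo $2\pi$ at those times. Let $\cF$ be generated by all the $\cF_k$.

\begin{lemma}\label{lem4}
The construction has the following properties, with constants that do not depend on $L$.
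\begin{enumerate}
\item[(a)] $|\alpha_k(t)-\alpha_k(s)|\le C|t-s|^{H_k}$ for every path.
\item[(b)] Under $\PP_\rho$, the angles at time $t$, taken modulo $2\pi$, have density
\[
1+\rho\,\bar\phi\,B_\ell\,w(t)\prod_{k\in A}\cos\alpha_k
\]
with respect to the uniform law. Here $\bar\phi\in[c,1]$ does not depend on $t$.
\item[(c)] Restricted to $\cF$,
\[
\chi^2(\PP_\rho,\PP_{-\rho})\le C\rho^2\frac{b'}{h_{\min}}\prod_{k\in A}h_k^{2H_k}\omega_k(h_k)\le\frac{C\rho^2B_\ell^2}{n\sigma_\ell^2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Drop the index $k$ and put $d=|t-s|$. The function $\phi$ vanishes at cell boundaries and $b'\ge h_{\min}$, so $|z(t)-z(s)|\le Ch^H\min(1,d/h)\le Cd^H$. Also,
\[
|F(t)-F(s)|\le C\sum_{i\le\ell}h^{H-\eta}2^{-i\eta}\min(1,2^id).
\]
This is at most $Ch^{H-\eta}d^\eta$ if $d\ge h$, and at most $Cdh^{H-1}$ if $d<h$. Both are at most $Cd^H$. The angle is a Lipschitz function of $(z,F)$, which proves (a).

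(b) Condition on everything except the phases $\zeta_k$. The $F_k(t)$ are then independent and uniform modulo $2\pi$. The angles are therefore independent, with densities $1+z_k(t)\cos\alpha_k$. The signs $\xi_{k,j_k(t)}$, $k\in A$, have joint density $1+\rho\prod_k\xi_{k,j_k(t)}$. Averaging over them and over $\tau$ gives the stated density with $\bar\phi=E\prod_k\phi_k(t)$. By periodicity, $\bar\phi$ is free of $t$. Each $\phi_k(t)$ is below $1/(4K)$ with probability $1/(2K)$, so $\bar\phi\ge(4K)^{-K}/2$.

(c) \emph{Reduction to one sign.} For a set $J$ of cells of stream $k_0$, let $\xi_k^J=\prod_{j\in J}\xi_{k,[j]_k}$. Under $\PP_0$ the streams are independent given $\tau$. The likelihood ratio on $\cF$ is therefore
\[
\Lambda_\rho=\sum_J\rho^{|J|}\prod_{k\in A}E_0(\xi_k^J\mid\cF_k).
\]
Let $\mathcal J$ be the set of cells that contain a visit of stream $k_0$ at which $w>0$. It has at most $m_{k_0}$ elements. The remaining signs of that stream do not affect the data, so only the terms with $J\subset\mathcal J$ can be nonzero. Thus $\Lambda_\rho$ is the conditional expectation of a product of at most $m_{k_0}$ factors, each at least $1/2$, and $\Lambda_{\pm\rho}\ge c$. Terms with $|J|$ even cancel in $\Lambda_\rho-\Lambda_{-\rho}$. By the Cauchy--Schwarz inequality,
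\[
\chi^2(\PP_\rho,\PP_{-\rho})\le C\rho^2E_0\sum_{|J|\ {\rm odd}}\prod_{k\in A}c_k(J),\qquad
c_k(J)=E_0\{E_0(\xi_k^J\mid\cF_k)^2\mid\tau\}.
\]

Let $\hat\xi_{kj}$ be the $\PP_0$-conditional mean of $\xi_{kj}$ given $\cF_k$ and all other signs of stream $k$. Put $\mathcal I_k=\sup_{\tau,j}E_0(\hat\xi_{kj}^2\mid\tau)$. If $|J|$ is odd, some sign occurs in $\xi_k^J$ an odd number of times. Conditioning on the other signs and using Jensen's inequality gives $c_k(J)\le\mathcal I_k$.

For stream $k_0$ we keep the indicator of $J\subset\mathcal J$, which is $\cF_{k_0}$-measurable. The same argument gives
\[
\sum_{J\ne\emptyset}c_{k_0}(J)\le E_0\Big(\sum_{\emptyset\ne J\subset\mathcal J}\hat\xi_{k_0,\min J}^2\ \Big|\ \tau\Big)
\le2^{m_{k_0}}E_0\Big(\sum_{j\in\mathcal J}\hat\xi_{k_0j}^2\ \Big|\ \tau\Big)\le\frac{Cb'}{h_{\min}}\,\mathcal I_{k_0},
\]
because at most $Cb'/h_{\min}$ cells meet the support of $w$. Consequently,
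\begin{equation}\label{chi}
\chi^2(\PP_\rho,\PP_{-\rho})\le C\rho^2\frac{b'}{h_{\min}}\prod_{k\in A}\mathcal I_k .
\end{equation}

\emph{Information about one sign.} It remains to show that $\mathcal I_k\le Ch_k^{2H_k}\omega_k(h_k)$. Drop the index $k$, and condition on $\tau$ and the visit times. If no visit falls in cell $j$, then $\hat\xi_j=0$. Suppose that a visit $S$ falls in it.

If $m=1$, the observed angle has density $1+z(S)\cos\alpha$ given the signs. Hence $|\hat\xi_j|\le h^H$, and $\mathcal I\le h^{2H+1}$, as required.

If $m\ge2$, let $d$ be the distance from $S$ to the nearest other visit of the stream. Suppose that $d\ge2h$, so that no other visit lies in cell $j$. Choose $i\le\ell$ with $d/4<2^{-i}\le d/2$. The tent function of level $i$ centered nearest to $S$ is at least $1/2$ at $S$ and vanishes at all other visits. Reveal the real value $\alpha(S)$, and every variable of the stream except $\xi_j$ and the coefficient of this tent. This can only increase the second moment of the conditional mean of $\xi_j$.

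The angles at the other visits are functions of the revealed variables. Given $z(S)=z$, the angle $\alpha(S)$ has density
\[
p_z(\alpha)=s^{-1}f_0\{(\alpha+z\sin\alpha-y)/s\}(1+z\cos\alpha),
\]
where $y$ and $s\in[s_i/2,s_i]$ are known. Since $f_0^{1/2}$ is Lipschitz on $\mathbb R$, we have $|p_z^{1/2}-p_{-z}^{1/2}|\le C|z|s^{-3/2}$. Each density is supported on an interval of length at most $4s$. The second moment of the conditional mean is therefore
\[
\int\frac{(p_z-p_{-z})^2}{2(p_z+p_{-z})}\le\int(p_z^{1/2}-p_{-z}^{1/2})^2\le\frac{Ch^{2H}}{s_i^2}\le C(h/d)^{2\eta}.
\]
If $d<2h$, we use the bound 1. Summing over ordered pairs of visits and integrating over their times gives
\[
\mathcal I\le Ch\int_0^1\min\{1,(h/u)^{2\eta}\}\,du\le Ch^{2H}\omega(h).
\]
The last step is immediate if $\eta=H$. If $H>\eta=3/4$, both sides are of order $h^2$. The second inequality in (c) follows from \eqref{Bsigma}, since $\omega_k(1)\asymp1$.
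\end{proof}

\noindent\emph{Embedding in the model.}
Take $Q$, $\theta^0$ and $A$ from (A5). Choose an interior point $v^0$ of $\mathcal V$ and coordinate vectors $e_k$ in the streams $k\in A$ such that the corresponding derivative $\partial_A\psi(\theta^0,v^0)$ is nonzero. Let $\varepsilon>0$ be small. Independently of the construction above, with probability $1-\varepsilon$ let $V$ be constant in time with law $Q$. Otherwise let
\[
V(t)=v^0+\varepsilon\sum_{k\in A}e_k\cos\alpha_k(t).
\]
The paths are H\"older by Lemma~\ref{lem4}(a). By Lemma~\ref{lem4}(b), with $\delta=\rho\bar\phi B_\ell$,
\[
M(t,\theta)=\bar M(\theta)+\delta w(t)\Gamma(\theta).
\]
Here, for independent uniform angles $\alpha_k$ and $\tilde V=v^0+\varepsilon\sum_ke_k\cos\alpha_k$,
\[
\bar M(\theta)=(1-\varepsilon)\int\psi(\theta,v)\,Q(dv)+\varepsilon E\psi(\theta,\tilde V),\qquad
\Gamma(\theta)=\varepsilon E\Big\{\psi(\theta,\tilde V)\prod_{k\in A}\cos\alpha_k\Big\}.
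\]
Since $E\cos\alpha_k=0$, we may replace $\psi$ in $\Gamma$ by its mixed difference at $v^0$. Hence $\varepsilon^{-1-|A|}\Gamma(\theta)\to2^{-|A|}\partial_A\psi(\theta,v^0)$ as $\varepsilon\to0$, locally uniformly in $\theta$. Also, $\bar M$ tends to $\int\psi\,dQ$ together with its derivatives. We can therefore fix $\varepsilon$ so that $\bar M$ is strongly monotone on $\{|\theta|\le R+1\}$ and has a root near $\theta^0$, of norm less than $R$, at which $\Gamma\ne0$.

By the implicit function theorem, the equation $\bar M+y\Gamma=0$ has a smooth solution $\bar\theta(y)$ for small $|y|$, and $\bar\theta'(0)\ne0$. Thus $\theta(t)=\bar\theta\{\delta w(t)\}$. For small $|\delta|$, condition (A3) holds if $L$ is large, and the values of $\theta(t_0)$ under $\PP_\rho$ and $\PP_{-\rho}$ differ by at least $c|\delta|$. For finite $a$, the first $a$ derivatives of $\theta$ are at most $C|\delta|b^{-a}$. For $a=\infty$, $\theta$ is constant.

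\medskip\noindent\emph{Choice of scales.}
Let $x^*$ be a maximizer in \eqref{LP} supported in $A$. Take $b=r_n^{1/a}$ and $\ell_k=\lfloor x_k^*\log_2(1/r_n)\rfloor$. Then
\[
B_\ell\ge r_n,\qquad \sigma_\ell\ge cr_n(\log n)^{-K_c/2}.
\]
Choose $\rho$ so that $\delta=c_1r_n(\log n)^{-K_c/2}$. For small $c_1$, we have $\rho\le1/2$, condition (A4) holds, and the divergence in Lemma~\ref{lem4}(c) is at most $1/(2n)$. Under both laws, the observations arise from $\cF$ by the same randomization, which cannot increase the divergence. Le Cam's bound completes the proof. \qed

\subsection{Proof of Corollary \ref{cor1}}

For feasible $x$, we have $f(x)\le\sum_k\nu_kx_k\le\max_k\nu_k/H_k$. This proves the first claim.

(i) Write $(\max_kx_k-1/a)_+$ as the maximum of $\sum_ky_k(x_k-1/a)$ over $y\ge0$ with $\sum_ky_k\le1$. The minimax theorem gives
\[
\kappa=\min_y\Big\{\max_k\frac{(\nu_k-y_k)_+}{H_k}+\frac1a\sum_ky_k\Big\}.
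\]
The smallest $y$ for which the first term is at most $\mu$ is $y_k=(\nu_k-\mu H_k)_+$. This gives the formula.

(ii) Here $f(x)\le(\sum_k\nu_k-1)\max_kx_k$, with equality when all $x_k$ are equal.

(iii) With $y=\max_kx_k$, we have $f(x)\le\nu\min(Ky,1/H)-(y-1/a)_+$. The right side is non-increasing for $y\ge1/(KH)$. For $y\le1/(KH)$, it is attained at $x=(y,\ldots,y)$, and only there if $\nu>0$. Maximizing over $y$ gives the formulas. If $KH\le a$ and $\nu>0$, the unique maximizer is $y=1/(KH)$ when $K\nu>1$, and $y=1/a$ when $K\nu<1$. \qed

\subsection{Proof of Theorem \ref{thm3}}

By boundedness, $\|V_k(t)-V_k(s)\|_K\le C|t-s|^{H'}$ with $H'=q'H/K$. With single visits, this is all that Lemma~\ref{lem2} needs. Apply Theorem~\ref{thm1} and Corollary~\ref{cor1}(iii) with index $H'$ and $\nu=1$. They give $\kappa=(K-1)/(q'H)$ and $d^*=0$, which is the upper bound. For $q\ge K$, the lower bound follows from Theorem~\ref{thm2}, whose paths are H\"older.

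Let $q<K$. In the construction for Theorem~\ref{thm2}, take $h_k=h$ for all $k$, and replace the background and the oscillation by
\[
F_k(t)=\zeta_k,\qquad z_k(t)=\iota\,\phi_k(t)\xi_{k,j_k(t)}.
\]
Here $\iota$ is an independent Bernoulli variable with mean $h^{qH}$, shared by all streams and not observed. Then
\[
\|\alpha_k(t)-\alpha_k(s)\|_q\le Ch^H\min(1,|t-s|/h)\le C|t-s|^H.
\]
As in Lemma~\ref{lem4}(b), the angles at time $t$ have density $1+\delta\prod_k\cos\alpha_k$, now with $\delta=\rho\bar\phi h^{qH}$. Given $\tau$ and the visits, the observed angles have density
\[
1+\rho h^{qH}\,1\{\text{all $K$ visits lie in one cell}\}\prod_k\phi_k(S_{k1})\cos\alpha_k .
\]
Hence $\chi^2(\PP_\rho,\PP_{-\rho})\le C\rho^2h^{2qH+K-1}$. Take a dyadic $h\asymp n^{-1/(2qH+K-1)}$ and a small constant $\rho$. The same embedding gives two constant parameters at distance at least $ch^{qH}$, and Le Cam's bound applies. \qed

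\subsection{Proof of Theorem \ref{thm4}}

\noindent\emph{Upper bound.}
Apply Lemma~\ref{lem1} and take $b=(r_n^*)^{1/a}$. We use the estimating function $W\{g(W^T\theta)-Y\}$. Its mean vanishes at $\theta(t)$. It is strongly monotone on $\{|\theta|\le R+1\}$, by (A6) and because $g'$ is bounded below on compact sets. Its local polynomial version is $G_1(\Theta)-G_2$, where
\[
G_1(\Theta)=\frac1b\int_IE\big[W(t)g\{W(t)^T\Theta u(t)\}\big]u(t)^Tdt,\qquad
G_2=\frac1b\int_IE\{W(t)Y(t)\}u(t)^Tdt.
\]
We minimize $|\hat G_1(\Theta)-\hat G_2|$ over $\mathcal T$, for the estimators defined below. The Taylor error is $O(r_n^*)$. By the argument for \eqref{invert}, it suffices to bound the errors of $\hat G_1$ and $\hat G_2$.

The term $G_1$ involves all streams but not $Y$. Estimate it by the sparse grid, with $\cA$ the family of all subsets, and let $\kappa$ and $r_n$ refer to this family. Put $\bar\nu=\max_{k\ge2}\nu_k/H_k$. For feasible $x$,
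\begin{align*}
f(x)&\le x_1-(\max_kx_k-1/a)_++\bar\nu(1-H_1x_1)\\
&\le\min(x_1,1/a)+\bar\nu(1-H_1x_1)\le1/a+\bar\nu.
\end{align*}
Suppose that $\bar\nu>0$. Equality in the last step requires $x_1=0$ and $1/a=0$. Equality in the second step then requires $x=0$, where $f=0<\bar\nu$. Hence $\kappa<1/a+\bar\nu$, and $r_n/r_n^*$ tends to zero polynomially. If $\bar\nu=0$, we still have $r_n\le r_n^*$.

In both cases Lemma~\ref{lem3} applies. By \eqref{sup}, the uniform error of $\hat G_1$ is $O_p\{r_n(\log n)^K\}$. This is $o_p(r_n^*)$ if $\bar\nu>0$, and $O_p\{r_n^*(\log n)^K\}$ otherwise.

Each block of $G_2$ involves $Y$ and at most one asynchronous stream. Let $T=S_{11}$. The blocks for the intercept and $X$ are estimated by averaging $b^{-1}1\{T\in I\}Y(T)\{1,X(T)^T\}^Tu(T)^T$. This is unbiased, with variance at most $C/(nb)\le C(r_n^*)^2$. For $k\ge2$, choose $J_k$ with $2^{-J_kH_k}\asymp r_n^*$ and use
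\[
\sum_{j=0}^{J_k}\mathcal P_n\Big[\frac{1\{T\in I\}}bY(T)\Big\{\int v_k\,\hat D_{kj}(T,dv_k)\Big\}u(T)^T\Big].
\]
Its mean is $b^{-1}\int_I\int\Pi_{J_k}(t,s)E\{V_k(s)Y(t)\}u(t)^Tds\,dt$. By (A2) and the Cauchy--Schwarz inequality, its bias is $O(r_n^*)$.

Since $E\{Y(t)^2|V_k(s)-V_k(s')|^2\}\le C|s-s'|^{2H_k}$, the calculation in Lemma~\ref{lem2} bounds the variance of term $j$ by $C/\{nb\,\omega_k(2^{-j})\}$. If $\nu_k>0$, these bounds grow geometrically. The standard deviation of the sum is then at most
\[
C\{nb\,\omega_k(2^{-J_k})\}^{-1/2}\le C\{n_k(r_n^*)^{1/a+\nu_k/H_k}\}^{-1/2}\le Cr_n^*,
\]
because $r_n^*\ge r_{nk}$. If $\nu_k=0$, it is at most $C(nb)^{-1/2}\log n$. This is $o(r_n^*)$ if $\bar\nu>0$, and $O(r_n^*\log n)$ otherwise. Both upper bounds follow.

\medskip\noindent\emph{Lower bound.}
Fix $k\ge2$ and write $r=r_{nk}$. Use the construction for Theorem~\ref{thm2} with $A=\{1,k\}$, $k_0=k$ and $b=r^{1/a}$. Take $h_1=h_k=h$, the largest power of $1/2$ not exceeding $r^{1/H_k}$. Then $h\le b$. We discard the angle of stream 1 and use its signs to define the response,
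\[
Y(t)=g(0)+c_0\xi_{1,j_1(t)},
\]
where $c_0>0$ is a small constant. If $0<g(0)<1$, we may instead let $Y(t)$ indicate that an independent uniform variable falls below this value.

The calculation in Lemma~\ref{lem4}(b), with $E\phi_k=1/4$, shows that $\alpha_k(t)$ is uniform modulo $2\pi$. It also shows that, with $U(t)=\cos\alpha_k(t)$,
\[
E_\rho\{Y(t)\mid U(t)\}=g(0)+\gamma(t)U(t),\qquad \gamma(t)=c_0\rho h^{H_k}w(t)/4.
\]
Fix $\rho>0$ and put $c_2=g'(0)/2$. Under both $\PP_\rho$ and $\PP_0$, let the first coordinate of $V_k$ be
\[
Z(t)=c_2\,\frac{g^{-1}\{g(0)+\gamma(t)U(t)\}}{\gamma(t)}=c_2U(t)\int_0^1(g^{-1})'\{g(0)+y\gamma(t)U(t)\}\,dy.
\]
The second expression defines $Z(t)$ where $\gamma(t)=0$. Let all other covariate coordinates be independent of these variables and of each other, constant in time, and uniform on $[-1,1]$.

Under $\PP_\rho$, model \eqref{glm} holds with coefficient $\gamma(t)/c_2$ for $Z$ and all other coefficients zero. Under $\PP_0$, it holds with $\theta=0$. The variable $Z$ is a smooth function of $(\gamma,U)$, and $Z-U/2\to0$ uniformly. Also, $|\gamma(t)-\gamma(s)|\le Ch^{H_k}\min(1,|t-s|/b)\le C|t-s|^{H_k}$. Hence (A2) and (A6) hold for large $n$ and $L$. Condition (A4) holds because $\gamma$ is constant if $a=\infty$, and $h^{H_k}\le b^a$ otherwise.

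Let $\cF_1$ now be generated by $\tau$, the visit times of stream 1 and the signs of the visited cells. Then $\mathcal I_1\le m_1h$. In the derivation of \eqref{chi}, oddness of $|J|$ served only to ensure that $\xi_k^J$ is not constant. Here the two grids coincide, so this holds for every nonempty $J$. The same derivation, applied to $\Lambda_\rho-1$, therefore gives
\[
\chi^2(\PP_\rho,\PP_0)\le C\rho^2\,\frac bh\cdot h\cdot h^{2H_k}\omega_k(h)\le\frac{C\rho^2}n,
\]
by the definition of $r_{nk}$. For a small constant $\rho$, Le Cam's bound shows that $r_{nk}$ is a lower bound, already for the coefficient $\gamma_k(t_0)$. Taking the maximum over $k$ completes the proof. \qed

\end{document}
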